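# Sharp Conditions on the Weights in Bayesian Density Estimation with Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the prior on the weights of a mixture affects the posterior rate. The kernel is $C_p\exp\{-|x|^p\}$ on $\mathbb R^d$ with $p$ even. The locations are i.i.d. and independent of the weights, and the components share a bandwidth $\sigma$ such that $\sigma^{-d}$ has a gamma distribution. The law of the weights is arbitrary. For light-tailed $\beta$-smooth densities and any polynomial rate, we give a condition on this law that is necessary and sufficient for Hellinger convergence at that rate, up to logarithmic factors. It follows that geometric weights, and some weights that are fixed given the number of components, are near-optimal for every $\beta$. Under standard priors on the number of components, Pólya tree weights with nondecreasing parameters $\alpha_i\ge1$ are near-optimal if and only if $\log\alpha_i=O(i2^i)$, while normalized i.i.d. inverse Gaussian weights have the slower worst-case rate $n^{-\beta/(3\beta+d)}$, up to logarithmic factors.

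*AMS subject classifications:* 62G07, 62G20.

*Keywords and phrases:* Bayesian density estimation, adaptation, lower bounds, species sampling priors, Pólya trees, geometric weights.

## 1. Introduction

Many nonparametric mixture priors differ only in the way they generate the weights. Examples are Dirichlet and Pitman–Yor mixtures, finite mixtures with normalized independent weights [1, 8], and mixtures with geometric weights [4]. All of them draw the locations independently from a fixed distribution, and so belong to the species sampling models of Pitman [10]. Bissiri and Ongaro [2] showed that such a prior has full weak support exactly when the largest weight can be arbitrarily small with positive probability. To our knowledge there is no corresponding characterization for rates of convergence.

Several sufficient conditions are known. Ghosal and van der Vaart [6] treated Dirichlet mixtures at twice differentiable densities. Building on Rousseau [11], Kruijer, Rousseau and van der Vaart [9] proved adaptation to every smoothness for finite mixtures. They assume that the weights satisfy

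$$\Pi(\|w-w_0\|_1\le\epsilon\mid K=k)\gtrsim\exp\{-Ck(\log k)^b\log(1/\epsilon)\}\tag{1}$$

at every point $w_0$ of the simplex, where $K$ is the number of components. They check this for normalized independent variables whose densities have a polynomial lower bound near zero, and for Pólya trees with parameters $\alpha_i=i^b$. Shen, Tokdar and Ghosal [13] obtained multivariate results for the Dirichlet process and for finite mixtures satisfying (1) with $b=0$. Scricciolo [12] studied Pitman–Yor and normalized inverse Gaussian processes.

Here we find out how far (1) can be weakened. We attach to each law of the weights a function $\Phi$ that controls the worst-case rate from both sides. It plays the role that the concentration function has for Gaussian priors in van der Vaart and van Zanten [14] and Castillo [3]. Three consequences are derived in section 4.

- Given $K$, the weights need not be random. Geometric weights, which have a single parameter, are also adaptive.
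- The Pólya tree parameters may grow doubly exponentially. For nondecreasing $\alpha_i\ge1$, the exact condition for a near-optimal rate is $\log\alpha_i=O(i2^i)$.
- A positive density on the whole simplex is not enough. Replacing i.i.d. gamma variables by i.i.d. inverse Gaussian ones, as in [8], costs a power of $n$. This happens in both the Hellinger and the $L_1$-metric, at a density that meets all conditions of [9] when $d=1$.

We consider the mixtures

$$m(x)=\sum_{j\ge1}w_j\psi_\sigma(x-\mu_j),\qquad\psi_\sigma(x)=\sigma^{-d}\psi(x/\sigma),\qquad\psi(x)=C_pe^{-|x|^p},\tag{2}$$

on $\mathbb R^d$. Here $p\ge2$ is an even integer, $w_j\ge0$ and $\sum_jw_j=1$. The number $K$ of positive weights may be infinite.

**Notation.** For a probability measure $G$ let $m_{G,\sigma}=\psi_\sigma*G$. The closed ball of radius $R$ about zero is $B_R$, and $w(J)=\sum_{j\in J}w_j$. The distributions with densities $f_0$, $f_*$ and $m$ are $F_0$, $F_*$ and $M$. The Hellinger distance is $h(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $h^2(f,g)\le\|f-g\|_1\le2h(f,g)$. We put

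$$KL(f_0,\epsilon)=\{m:F_0\log(f_0/m)\le\epsilon^2,\ F_0\log^2(f_0/m)\le\epsilon^2\},\qquad\lambda=\log(1/\epsilon).$$

Constants may depend on $d,p,\beta$, the true density and the prior, but not on $\epsilon$, $n$ or the realized weights.

The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. from $f_0$. The posterior *converges at rate* $\epsilon_n$ if $\Pi(h(m,f_0)>\epsilon_n\mid X^n)\to0$ in probability. A rate $n^{-\beta/(2\beta+d)}(\log n)^t$, for some $t$, is called *near-optimal*. Numbered items of [9] refer to its preprint version.

**Conditions on $f_0$.** For $\beta>0$, let $\mathcal F_\beta$ be the class of bounded densities with the following properties.

1. *Smoothness.* $\inf_Gh(f_0,m_{G,\sigma})=O(\sigma^\beta)$ as $\sigma\to0$.
2. *Tails.* $F_0(|X|>x)=O(e^{-x^\tau})$ for some $\tau>0$.

This class contains the log-Hölder densities of [9], by Lemma 4 there. For $p=2$ it contains the bounded densities covered by Theorem 1 of [13], by Theorem 3 there.

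The lower bounds hold at two explicit densities. Let $\chi$ be the density proportional to $\exp\{-1/(1-|x|^2)\}1_{|x|<1}$, and put

$$u(x)=c_0\,\chi(2x)\sum_{j\ge1}a_j\sin(2^jx_1),\qquad a_j=j^{-2}2^{-j\beta},\tag{3}$$

with $c_0>0$ so small that $|u|\le\min(\chi,\psi)/4$. The function $u$ is odd, $\beta$-Hölder and supported in $B_{1/2}$. Define

$$f_\chi=\chi+u,\qquad f_\psi=\psi+u.$$

The logarithm of $f_\psi$ is a polynomial plus a compactly supported $\beta$-Hölder function, and $f_\psi=\psi$ outside $B_{1/2}$. For $d=1$ it therefore satisfies Conditions 1–4 of [9].

**Prior.** The bandwidth, the locations and the weights are independent. The variable $\sigma^{-d}$ has a gamma distribution; for $d=1$ this is the choice made in [9]. The locations are i.i.d., with a density bounded below by $c\exp\{-C|x|^{c'}\}$ for some positive constants. This includes the hierarchical and Poisson process priors of [9], with the points labelled at random. Nothing is assumed about the law of $w$.

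The rate depends on the following quantity. Take a stick of length one and break off the weights one at a time, in any order, never removing more than a fraction $\delta$ of what is left. Let $N(w;\delta,\eta)$ be the least number of breaks that reduces the length to at most $\eta$. Formally, it is the least $N$ for which there are distinct indices $j_1,\dots,j_N$ such that

$$w_{j_i}\le\delta r_{i-1}\quad(1\le i\le N),\qquad r_N\le\eta,\qquad\text{where } r_i=1-w_{j_1}-\dots-w_{j_i}.\tag{4}$$

If there is no such sequence, $N=\infty$. Define

$$\Phi(\delta,\eta)=-\log E\,e^{-N(w;\delta,\eta)},\qquad\Phi_\beta(\epsilon)=\Phi(\epsilon^{d/\beta},\epsilon^2).\tag{5}$$

These functions are nonincreasing in each argument.

From now on $f_*$ denotes $f_\chi$. If

$$Ee^{\vartheta K}<\infty\quad\text{for some }\vartheta>0,\tag{6}$$

as is assumed in [9], then $f_*$ may also be taken to be $f_\psi$.

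**THEOREM 1.** *Let $p$ be even, let $\beta>0$, and let the prior be as above, with any law for the weights.*

*(i) If $f_0\in\mathcal F_\beta$, $\epsilon_n\to0$ and $\Phi_\beta(\epsilon_n)\le n\epsilon_n^2$, then the posterior converges at rate $\epsilon_n(\log n)^t$ for some $t$.*

*(ii) For every $\kappa>0$ the following are equivalent.*

- *(a) At every $f_0\in\mathcal F_\beta$ the posterior converges at rate $n^{-1/(2+\kappa)}(\log n)^t$ for some $t$.*
- *(b) This holds at the single density $f_*$.*
- *(c) $\Phi_\beta(\epsilon)\le\epsilon^{-\kappa}\log^c(1/\epsilon)$ for some $c$ and all small $\epsilon$.*

*(iii) Let $\theta\ge0$. Suppose that for some $c$ and all small $\delta,\eta$, the ratio of $\Phi(\delta,\eta)$ to $\delta^{-1}\eta^{-\theta}$ lies between $|\log(\delta\eta)|^{-c}$ and $|\log(\delta\eta)|^{c}$. Put $e_n=n^{-\beta/(2\beta(1+\theta)+d)}$. Then for some $t$, in $F_*^n$-probability,*

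$$\Pi\big(e_n(\log n)^{-t}\le\|m-f_*\|_1\le2h(m,f_*)\le e_n(\log n)^t\ \big|\ X^n\big)\to1.$$

With $\kappa=d/\beta$, condition (c) is the necessary and sufficient replacement for (1).

The two requirements in (4) have a simple meaning. Resolving $f_0$ to accuracy $\epsilon$ requires cells of volume about $\delta=\epsilon^{d/\beta}$. A region of moderate volume and probability $r$ can then only be filled with weights of size at most about $\delta r$. The tails of $f_*$ provide such regions for every $r$ between $\epsilon^2$ and a constant. Conversely, if the weights are this finely graded, they can be merged into any required weight vector by letting locations nearly coincide.

## 2. Approximation with given weights

We first show how given weights can be merged (Lemma 1), which yields a lower bound on the prior mass (Lemma 2). We then show that every mixture close to $f_*$ has weights satisfying (4) (Lemma 4), which yields the matching upper bound (Lemma 5). The assignment rule in the first lemma is the greedy rule of list scheduling [7].

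**LEMMA 1.** *Let $\delta,\eta\le1/4$ and $N=N(w;\delta,\eta)$. Then $N\ge1/(2\delta)$. If $N<\infty$, the following hold.*

*(a) The weights not exceeding $4\delta\eta$ have total mass at least $2\eta$.*

*(b) Let $(\pi_1,\dots,\pi_L)$ be a probability vector with $L\le1/(4\delta)$. There are disjoint index sets $J_1,\dots,J_L,J_1',\dots,J_L'$, with at most $N$ elements in total, such that*

$$w(J_l)\le\pi_l,\qquad\sum_lw(J_l)\ge1-4\eta,\qquad w(J_l')\ge4\delta\eta.$$

PROOF. Each break removes at most $\delta$, so $N\delta\ge1-\eta$. Take a sequence as in (4), and let $i_0$ be the first index with $r_{i_0}\le4\eta$. Then $r_{i_0}\ge(1-\delta)4\eta\ge3\eta$. The weights used after step $i_0$ are at most $4\delta\eta$ each, and their sum is $r_{i_0}-r_N\ge2\eta$. This proves (a).

Collect these later weights into consecutive groups, closing a group once its mass reaches $4\delta\eta$. Each group has mass below $8\delta\eta$, so at least $L$ groups are completed. These are the sets $J_l'$.

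Assign the first $i_0$ weights in order, each to a set $J_l$ whose unused capacity $\pi_l-w(J_l)$ is largest. Before step $i$ the unused capacities add up to $r_{i-1}$. The largest is therefore at least $r_{i-1}/L\ge\delta r_{i-1}\ge w_{j_i}$, so no capacity is exceeded. The total assigned is $1-r_{i_0}\ge1-4\eta$. □

**LEMMA 2.** *For $f_0\in\mathcal F_\beta$ there is a constant $c$ such that, for all small $\epsilon$,*

$$\Pi\big(KL(f_0,\epsilon\lambda^c)\big)\ge\exp\{-\lambda^c\Phi_\beta(\epsilon)\}.$$

PROOF. Put

$$\delta=\epsilon^{d/\beta},\quad\eta=\epsilon^2,\quad R=\lambda^{2/\tau},\quad\sigma_0=\epsilon^{1/\beta}R\lambda^2,\quad L=\lfloor1/(4\delta)\rfloor.$$

Then $F_0(B_R^c)\lesssim e^{-\lambda^2}$. Choose $G$ with $h(f_0,m_{G,\sigma_0})\lesssim\sigma_0^\beta$.

By Lemma 9(a) in Appendix C there is a measure $G_1$ on $B_{2R}$, with $O((R\lambda/\sigma_0)^d)\le L$ atoms, such that $|m_{G,\sigma_0}-m_{G_1,\sigma_0}|\le\epsilon^5$ on $B_R$. Since $h^2(f,g)=2-2\int\sqrt{fg}$, the Cauchy–Schwarz inequality gives

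$$h^2(f_0,m_{G_1,\sigma_0})\le h^2(f_0,m_{G,\sigma_0})+2F_0(B_R^c)^{1/2}+C(R^d\epsilon^5)^{1/2}\lesssim\sigma_0^{2\beta}.$$

Let $G_1$ have masses $\pi_1,\dots,\pi_L$ at $z_1,\dots,z_L$, allowing zero masses. Let $z_1',\dots,z_L'\in B_R$ be a $\sigma_0$-net of $B_R$.

Fix $w$ with $N=N(w;\delta,\eta)<\infty$, and take the sets of Lemma 1(b). Consider the event

$$\sigma_0\le\sigma\le\sigma_0(1+\epsilon^2),\qquad|\mu_j-z_l|\le\sigma_0\epsilon^2\ \ (j\in J_l),\qquad|\mu_j-z_l'|\le\sigma_0\epsilon^2\ \ (j\in J_l'),\tag{7}$$

for all $l$. Each of the at most $N$ restrictions on a location has probability at least $\exp(-\lambda^{c_1})$. The restriction on $\sigma$ has probability at least $\exp\{-C(\lambda+\sigma_0^{-d})\}$, and $\sigma_0^{-d}\le1/\delta\le2N$. Hence (7) has conditional probability at least $\exp(-\lambda^cN)$ given $w$.

On the event (7) we have $\|\psi_\sigma(\cdot-\mu_j)-\psi_{\sigma_0}(\cdot-z_l)\|_1\lesssim\epsilon^2$ for $j\in J_l$. It follows that $\|m-m_{G_1,\sigma_0}\|_1\le8\eta+C\epsilon^2$, and so $h(f_0,m)\lesssim\sigma_0^\beta$. The components in the sets $J_l'$ give

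$$m(x)\ge\epsilon^3\quad(|x|\le R),\qquad m(x)\ge\epsilon^3\exp\{-(3|x|/\sigma_0)^p\}\quad(|x|>R).$$

Let $Z=\log(f_0/m)$. As $f_0$ is bounded, $Z\le4\lambda$ on $B_R$. By the Cauchy–Schwarz inequality and the tail condition,

$$F_0Z^21_{Z>4\lambda}\lesssim\sigma_0^{-2p}F_0|X|^{2p}1_{|X|>R}\le\epsilon^2.$$

For $z\le4\lambda$, both $z^2$ and $e^{-z}-1+z$ are at most $C\lambda^2(1-e^{-z/2})^2$. For $z>4\lambda$, both are at most $z^2$. Moreover,

$$F_0Z=F_0(e^{-Z}-1+Z)+M(f_0=0),\qquad h^2(f_0,m)=F_0(1-e^{-Z/2})^2+M(f_0=0).$$

Thus $F_0Z$ and $F_0Z^2$ are $O(\lambda^2\sigma_0^{2\beta})$, and $m\in KL(f_0,\epsilon\lambda^c)$ if $c$ is large enough. Finally, Jensen's inequality gives $Ee^{-\lambda^cN}\ge(Ee^{-N})^{\lambda^c}$. □

The next lemma is proved in Appendix B.

**LEMMA 3.** *The densities $f_\chi$ and $f_\psi$ belong to $\mathcal F_\beta$.*

The converse to Lemma 1 is deterministic. Let $N_0(w;\eta)$ be the least number of weights with total mass at least $1-\eta$.

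**LEMMA 4.** *Let $f_*$ be $f_\chi$ or $f_\psi$. There is a constant $c$ with the following property, for all small $\epsilon$ and all $\zeta\in[\epsilon^2,2\epsilon]$. If a mixture (2) satisfies*

$$h(m,f_*)\le\epsilon,\qquad\|m-f_*\|_1\le\zeta,\tag{8}$$

*then $\sigma\le\zeta^{1/\beta}\lambda^c$, and*

$$N(w;\zeta^{d/\beta}\lambda^c,2\eta)\le N_0(w;\eta)\qquad\text{for all }\eta\in[10\epsilon^2,1/8].$$

PROOF. Write $f_*=f_1+u$, where $f_1$ is $\chi$ or $\psi$.

*The bandwidth.* The Fourier transform of $\chi$ decreases faster than any power, and $|2^i-2^j|\ge2^{j-1}$ for $i\ne j$. As $f_1$ is even, (3) gives

$$\int f_*(x)\sin(2^jx_1)\,dx=c_1a_j(1+o(1)),\qquad j\to\infty,$$

for some $c_1>0$. Take the largest $j$ with $c_1a_j\ge4\zeta$, so that $2^{-j}\lesssim(\zeta\lambda^2)^{1/\beta}$. By (8) and the bound (18) in Appendix C,

$$\epsilon^2\le\zeta\le\int m(x)\sin(2^jx_1)\,dx\le Ce^{-\sigma2^j}.$$

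Hence $\sigma\le3\lambda2^{-j}$, and $\sigma\lambda\le\rho:=\zeta^{1/\beta}\lambda^{3+2/\beta}$. In particular, every component has at most a fraction $\epsilon^2$ of its mass farther than $\rho$ from its location.

*Large weights.* By (8), $|M(A)^{1/2}-F_*(A)^{1/2}|\le\epsilon$ for every Borel set $A$. Therefore

$$M(A)\le2F_*(A)+2\epsilon^2,\qquad F_*(A)\le2M(A)+2\epsilon^2.\tag{9}$$

Let $v$ be $40$ times the volume of $B_\rho$. Suppose that $f_*\le5y$ at all points within distance $2\rho$ of a set $D$. We claim that

$$\sum\{w_j:\ w_j\ge vy,\ \operatorname{dist}(\mu_j,D)\le\rho\}\le8\epsilon^2.\tag{10}$$

Call this sum $s$, and let $U$ be the union of the balls of radius $\rho$ about the locations concerned. There are at most $s/(vy)$ of them, so $F_*(U)\le s/8$. On the other hand $M(U)\ge s/2$. By (9), $s/2\le s/4+2\epsilon^2$, which proves (10).

Take $D=\mathbb R^d$ and $y=y_0:=f_1(0)/4$. We find that the weights of size at least $vy_0$ have total mass at most $8\epsilon^2$.

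*Small weights.* For $\epsilon^2\le y\le y_0$ take $D=\{y/2\le f_1\le y\}$. The function $f_1$ is radially decreasing, and $|\nabla\log f_1|\lesssim\lambda^2$ where $f_1\ge\epsilon^2/2$. Thus $D$ is a shell of thickness at least a multiple of $\lambda^{-2}$, with inner radius bounded away from zero. This gives $F_*(D)\ge2y\lambda^{-3}$. Since $\rho\lambda^2\to0$, we also have $f_1\le2y$ within distance $2\rho$ of $D$, so (10) applies.

Let $S(t)=\sum_jw_j1\{w_j<t\}$. Components located farther than $\rho$ from $D$ contribute at most $\epsilon^2$ to $M(D)$. Hence $M(D)\le S(vy)+9\epsilon^2$, and (9) gives $y\lambda^{-3}\le S(vy)+10\epsilon^2$. This last inequality is trivial for $y<\epsilon^2$. Consequently,

$$t\le v\lambda^3\big(S(t)+10\epsilon^2\big),\qquad0<t\le vy_0.\tag{11}$$

*Breaking the stick.* Relabel the weights in decreasing order. Break off, in that order, the $w_j$ with $j\le N_0(w;\eta)$ and $w_j<vy_0$. Just before $w_j$ is removed, the remaining length $r$ is at least $\sum_{i\ge j}w_i$. So $r>\eta\ge10\epsilon^2$ and $r\ge S(w_j)$, and (11) gives $w_j\le2v\lambda^3r$. The final length is at most $\eta+8\epsilon^2\le2\eta$. Since $2v\lambda^3\le\zeta^{d/\beta}\lambda^c$ for a suitable $c$, the lemma follows. □

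**LEMMA 5.** *Let $f_*=f_\chi$, or let $f_*=f_\psi$ and assume (6). There are constants $c,C$ such that, for all small $\epsilon$ and all $\zeta\in[\epsilon^2,2\epsilon]$,*

$$\Pi\big(h(m,f_*)\le\epsilon,\ \|m-f_*\|_1\le\zeta\big)\le\exp\{-C^{-1}\Phi(\zeta^{d/\beta}\lambda^c,C\epsilon^2)\}.\tag{12}$$

*In particular, with a larger $c$,*

$$\Pi\big(h(m,f_*)\le\epsilon\big)\le\exp\{-C^{-1}\Phi_\beta(\epsilon\lambda^c)\}.\tag{13}$$

PROOF. Let $\delta=\zeta^{d/\beta}\lambda^c$ as in Lemma 4, and write $N=N(w;\delta,2\eta)$, with $\eta$ chosen below. By Lemma 1, $\Phi(\delta,2\eta)\ge1/(2\delta)\to\infty$, so constant factors can be absorbed in the exponent.

First assume (6), with $\vartheta\le1$, and take $\eta=10\epsilon^2$. By Lemma 4, the event (8) implies $N\le K$. The Cauchy–Schwarz and Jensen inequalities give

$$\Pi(N\le K)\le Ee^{\vartheta(K-N)/2}\le(Ee^{\vartheta K})^{1/2}(Ee^{-N})^{\vartheta/2}.$$

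This proves (12) in that case.

Now let $f_*=f_\chi$, with no assumption on $K$. Put $q=\Pi(|\mu_1|>2)>0$ and $\eta=10\epsilon^2/q$. On the event (8) we have $M(B_1^c)\le\epsilon^2$. Since $\sigma$ is small by Lemma 4, this implies

$$T:=\sum_jw_j1\{|\mu_j|>2\}\le2\epsilon^2.$$

Fix $w$, and let $k=N_0(w;\eta)-1$ and $s=k/\eta$. Then $\sum_j\min(1,sw_j)\ge k$. Indeed, either $k$ of the terms equal one, or all weights beyond the $k$ largest have $sw_j<1$, and those weights add up to more than $\eta$. By independence of the locations and the inequality $1-e^{-x}\ge\min(1,x)/2$,

$$\Pi(T\le2\epsilon^2\mid w)\le e^{2s\epsilon^2}\prod_j\big(1-q(1-e^{-sw_j})\big)\le e^{qk/5-qk/2}\le e^{-qk/4}.$$

By Lemma 4, the event (8) is impossible unless $N\le k+1$. Its conditional probability is thus at most $e^{-q(N-1)/4}$ for every $w$. Jensen's inequality gives (12).

For (13), take $\zeta=2\epsilon$ and use the monotonicity of $\Phi$. □

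## 3. The proof of Theorem 1

The general results that we need are stated in Appendix A. The argument for (iii) follows the method of [3]. Part (ii) needs an additional step, because no upper bound on $\Phi_\beta$ is available at the start.

PROOF OF (i). By Lemma 1, $n\epsilon_n^2\ge\Phi_\beta(\epsilon_n)\to\infty$, so $\log(1/\epsilon_n)\le\log n$. Lemma 2 gives a sequence $\tilde\epsilon_n=\epsilon_n(\log n)^c$ with

$$\Pi(KL(f_0,\tilde\epsilon_n))\ge e^{-n\tilde\epsilon_n^2}.\tag{14}$$

Define $s_n$ by $s_n^{-d}=Cn\tilde\epsilon_n^2$. For large $C$, the gamma tail gives $\Pi(\sigma<s_n)\le e^{-4n\tilde\epsilon_n^2}$.

Let $R=(\log n)^{2/\tau}$. For a density $f$, let $f^\circ$ be the law obtained by collapsing $B_R^c$ to a single point. Then

$$h^2(m^\circ,f_0^\circ)\ge h^2(m,f_0)-2F_0(B_R^c)^{1/2},\qquad h^2(m^\circ,m'^\circ)\le2\int_{B_R}|m-m'|.$$

Apply Lemma 9(b) with accuracy $n^{-2}$. The laws $m^\circ$ with $\sigma\ge s_n$ then have a Hellinger $n^{-1/2}$-net whose cardinality has logarithm at most $n\tilde\epsilon_n^2(\log n)^{c_1}$. This holds whatever the weights and locations are.

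Put $\bar\epsilon_n=\tilde\epsilon_n(\log n)^{c_1+1}$, and consider the mixtures with $\sigma\ge s_n$ and $h(m,f_0)>2\bar\epsilon_n$. For large $n$, the net points nearest to their collapsed laws are at distance at least $\bar\epsilon_n$ from $f_0^\circ$. Let $\phi_n$ be the maximum of the tests of Lemma 8 against these net points, applied to the collapsed data. Then $F_0^n\phi_n\to0$, and the error of the second kind is at most $e^{-c_2n\bar\epsilon_n^2}$.

By Lemma 7 and Fubini's theorem, the expectation of $\Pi(h(m,f_0)>2\bar\epsilon_n\mid X^n)$ is at most

$$F_0^n\phi_n+\frac1{n\tilde\epsilon_n^2}+e^{3n\tilde\epsilon_n^2}\big(e^{-4n\tilde\epsilon_n^2}+e^{-c_2n\bar\epsilon_n^2}\big)\to0.\qquad\square$$

PROOF OF (ii). Part (i) shows that (c) implies (a). Lemma 3 shows that (a) implies (b).

Assume (b), with $\epsilon_n=n^{-1/(2+\kappa)}(\log n)^t$, and put $A_n=\{m:h(m,f_*)\le\epsilon_n\}$. Then $\Pi(A_n)>0$ for large $n$. By (13) and monotonicity, $\Phi_\beta$ is finite on $(0,1]$.

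Let $n$ be large and $n\gamma^2\ge4$. Each of the following events has probability at least $3/4$, by (b), Markov's inequality and Lemma 7 respectively:

$$\Pi(A_n\mid X^n)\ge\tfrac12,\qquad\int_{A_n}\prod_i\frac m{f_*}(X_i)\,d\Pi\le4\Pi(A_n),$$

$$\int\prod_i\frac m{f_*}(X_i)\,d\Pi\ge e^{-2n\gamma^2}\Pi(KL(f_*,\gamma)).$$

Their intersection is not empty, so

$$\Pi(A_n)\ge\tfrac18e^{-2n\gamma^2}\Pi(KL(f_*,\gamma)).\tag{15}$$

Let $c$ be a constant that works in both Lemma 2 and (13), and put $b=(c+2)/\kappa$. Given a small $\epsilon$, take $n=\lceil\epsilon^{-2-\kappa}\lambda^{c_1}\rceil$, with $c_1$ so large that $\epsilon_n\log^c(1/\epsilon_n)\le\epsilon$. Put $\epsilon'=\epsilon\lambda^b$ and $\gamma=\epsilon'\log^c(1/\epsilon')$. Bound the left side of (15) by (13), and the right side by Lemma 2. This gives constants $c_2$ and $\epsilon_0$ such that

$$\Phi_\beta(\epsilon)\le\lambda^{c+1}\Phi_\beta(\epsilon\lambda^b)+\epsilon^{-\kappa}\lambda^{c_2},\qquad\epsilon\le\epsilon_0.$$

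We may assume that $\lambda\ge2$ and $\epsilon\lambda^b\le1$ in this range. By the choice of $b$, the function $H(\epsilon)=\epsilon^\kappa\Phi_\beta(\epsilon)$ satisfies

$$H(\epsilon)\le\tfrac12H(\epsilon\lambda^b)+\lambda^{c_2}.$$

The supremum $H^*(\epsilon)=\sup_{\epsilon\le s\le1}H(s)$ is finite, and the last display gives

$$H^*(\epsilon)\le H^*(\epsilon_0)+\tfrac12H^*(\epsilon)+\lambda^{c_2}.$$

Hence $H(\epsilon)\lesssim\lambda^{c_2}$, which is (c). □

PROOF OF (iii). We have $ne_n^2=e_n^{-d/\beta-2\theta}$. By (i) and (14) there is a $t_1$ such that the posterior converges at $f_*$ at rate $\epsilon=e_n(\log n)^{t_1}$, and $\Pi(KL(f_*,\epsilon))\ge e^{-n\epsilon^2}$.

Take $\zeta=e_n(\log n)^{-t}$. By (12) and the assumed lower bound on $\Phi$, for large $n$ the set (8) has prior probability at most

$$\exp\{-ne_n^2(\log n)^{td/\beta-c}\},$$

where $c$ does not depend on $t$. For large $t$ this is at most $e^{-4n\epsilon^2}$. By Lemma 7 and Fubini's theorem, the posterior probability of (8) tends to zero. Together with the Hellinger rate $\epsilon$, this proves the assertion. □

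## 4. Examples of priors

Call a prior *adaptive* if it gives a near-optimal rate at every $f_0\in\mathcal F_\beta$, for every $\beta>0$. For the finite mixtures in this section we assume (6) and

$$\Pi(K=k)\ge e^{-Ck\log k}\quad\text{for all large }k.\tag{16}$$

Poisson and geometric priors qualify. For Pólya trees $K$ is a power of two, and (16) is required only for such $k$. Unless stated otherwise, $\delta=\epsilon^{d/\beta}$ and $\eta=\epsilon^2$.

Two bounds follow directly from (5). If $N\le k$ on an event $A$, then $\Phi\le k-\log\Pi(A)$. In the other direction, $\Phi\ge-\log\Pi(N<\infty)$. We also use the following observation.

**LEMMA 6.** *Let a finite weight vector be divided into blocks $1,\dots,B$, where block $i$ has total mass $s_i$ and largest weight $v_i$. If $v_i\le\delta s_{i+1}$ for $i<B$ and $v_B\le\delta\eta$, then $N(w;\delta,\eta)\le K$.*

PROOF. Break off the weights block by block, and stop when the length is at most $\eta$. Within block $i<B$ the remaining length is at least $s_{i+1}$. Within block $B$ it exceeds $\eta$ until we stop. □

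### 4.1. Geometric and deterministic weights

**COROLLARY 1.** *(a) The weights $w_j=V(1-V)^{j-1}$, $j\ge1$, with a beta prior on $V$, are adaptive.*

*(b) Given $K=k$, let $w_j\propto k^{-aj/k}$ for $j=1,\dots,k$. For $a=\log k$ the prior is adaptive. For a constant $a>0$ it is near-optimal on $\mathcal F_\beta$ if and only if $\beta\le ad/2$.*

PROOF. (a) If $\delta/2\le V\le\delta$, the natural order gives $N\le\lceil4\lambda/\delta\rceil$. This event has probability at least a power of $\delta$. So $\Phi_\beta(\epsilon)\lesssim\lambda/\delta$, and Theorem 1(ii) applies.

(b) Let $k=\lceil\lambda^3/\delta\rceil$ and $\rho=k^{-a/k}$. For $j\le j_0=\lfloor k-k/\log k\rfloor$, the fraction removed at step $j$ is

$$\frac{1-\rho}{1-\rho^{k-j+1}}\le\frac{a\log k}{k(1-e^{-a})}\le\delta.$$

The remaining length is at most $\rho^{j_0}\le(4/k)^a\le\delta^a$. This is at most $\epsilon^2$ when $a\ge2\beta/d$, and then $\Phi_\beta(\epsilon)\lesssim k\log k$.

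Conversely, for constant $a$ all positive weights are at least $K^{-1-a}$. By Lemma 1(a), $N<\infty$ forces $K\ge(4\delta\eta)^{-1/(1+a)}$. By (6),

$$\Phi_\beta(\epsilon)\gtrsim\epsilon^{-(2+d/\beta)/(1+a)}.$$

The exponent $(2+d/\beta)/(1+a)$ exceeds $d/\beta$ when $\beta>ad/2$. □

### 4.2. Normalized independent variables

Given $K=k$, let $w_j=Y_j/(Y_1+\dots+Y_k)$. The $Y_j$ are i.i.d. copies of a positive variable $Y$, whose law does not depend on $k$.

**COROLLARY 2.** *(a) Suppose that for some $r\in(0,1)$ and $C>0$ we have $\Pi(r^{i+1}<Y\le r^i)\ge\exp(-|i|^C)$, either for all large $i$ or for all large $-i$. Then the prior is adaptive.*

*(b) Suppose that $Y$ has an exponential moment and that $-\log\Pi(Y\le y)\asymp y^{-a}$ as $y\to0$, for some $a>0$. Put $\theta=a/(1+a)$. Up to logarithmic factors, the rate*

$$n^{-\beta/(2\beta(1+\theta)+d)}$$

*is attained on all of $\mathcal F_\beta$, and it is exact at $f_\psi$ in both the Hellinger and the $L_1$-metric.*

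Part (a) covers gamma and lognormal variables. It also covers Pareto variables, which have no mass near zero. Inverse Gaussian variables fall under (b) with $a=1$, and the rate is $n^{-\beta/(3\beta+d)}$.

PROOF. (a) Let $k_2=\lceil r^{-2}/\delta\rceil$, and let $B$ be the least integer with $r^B\le\eta$. Choose $B$ consecutive intervals $(r^{i+1},r^i]$ covered by the assumption, with $|i|\lesssim\lambda$. Require that $K=Bk_2$, and that each interval contain a prescribed block of $k_2$ of the variables. Lemma 6 applies to these blocks, taken in decreasing order of their values. The event has probability at least $\exp(-\lambda^c/\delta)$ for some $c$, which proves (a).

(b) Let $\delta$ and $\eta$ be arbitrary small numbers, and put $z=\delta^{-1}\eta^{-\theta}$. We show that

$$z\lesssim\Phi(\delta,\eta)\lesssim z\log z.$$

The result then follows from Theorem 1(i) and (iii).

For a small fixed $r$, the assumption gives $\Pi(r^{i+1}<Y\le r^i)\ge\exp(-Cr^{-ia})$ for all $i\ge1$. Let $B$ be the least integer with $r^B\le\eta^{1-\theta}$. Use $B$ blocks, with the variables of block $i$ in $(r^{i+1},r^i]$. The first block has $k_1=\lceil r^{-2}z\rceil$ members, and each other block has $k_2=\lceil r^{-2}/\delta\rceil$.

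Then $v_i\le\delta s_{i+1}$ for $i<B$. The sum of all the variables is at least $z$, so $v_B\le\eta^{1-\theta}/z=\delta\eta$. Thus Lemma 6 applies. The number of components is $O(z)$, and $k_2\sum_{i\le B}r^{-ia}\lesssim z$ because $a(1-\theta)=\theta$. Together with (16), this gives the upper bound.

For the lower bound, the exponential moments of $K$ and $Y$ show that $K\le z$ and $\sum_{j\le z}Y_j\le C_1z$, outside an event of probability $Ce^{-cz}$. If in addition $N<\infty$, then by Lemma 1(a) at least $l=\lceil1/(2\delta)\rceil$ of the first $\lfloor z\rfloor$ variables are at most $4C_1\eta^{1-\theta}$. This has probability at most

$$\binom{\lfloor z\rfloor}{l}\Pi(Y\le4C_1\eta^{1-\theta})^l\le\big(2e\,\eta^{-\theta}e^{-c\eta^{-\theta}}\big)^l\le e^{-c'z}.\qquad\square$$

### 4.3. Pólya trees

Given $K=2^\nu$, the unit mass is split along a binary tree of depth $\nu$. The splitting fractions are independent, and those at level $i$ have the $\mathrm{Beta}(\alpha_i,\alpha_i)$ distribution. The weights are the masses of the leaves.

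**COROLLARY 3.** *Let $1\le\alpha_1\le\alpha_2\le\cdots$.*

*(a) For every such sequence and every $f_0\in\mathcal F_\beta$, the posterior converges at rate $n^{-\gamma}$ for all $\gamma<\beta/(2\beta+d)$.*

*(b) If $\log\alpha_i=O(i2^i)$, the prior is adaptive.*

*(c) Otherwise, for every $\beta>0$, the posterior has no near-optimal rate at the corresponding $f_\psi$.*

PROOF. For $\alpha\ge1$, the $\mathrm{Beta}(\alpha,\alpha)$ density is $c_\alpha(4x(1-x))^{\alpha-1}$, where $1\le c_\alpha\lesssim\sqrt\alpha$.

*Upper bounds.* Fix a level $\ell\ge1$, and put $B=2^\ell$ and $\rho=\eta^{1/B}$. Let $\nu$ be the least integer with $2^\nu\ge16B/(\delta\rho)$. The $B$ subtrees below level $\ell$ form the blocks. Consider the target weight vector that is constant on each block and has block masses proportional to $\rho,\rho^2,\dots,\rho^B$. At each split its smaller share $x$ lies in $[\eta/2,1/2]$, and $x=1/2$ beyond level $\ell$.

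Require each of these shares to fall in $[x,x(1+1/\nu)]$. Beyond level $\ell$ this has probability at least $1/(2\nu)$, by unimodality. At the other $B-1$ splits it has probability at least $\eta^{\alpha_\ell}/(2\nu)$. On this event every weight is within a factor $4$ of its target, so Lemma 6 applies by the choice of $\nu$. Hence

$$\Phi_\beta(\epsilon)\lesssim2^\ell\big(\delta^{-1}e^{2\lambda/2^\ell}+\alpha_\ell\big)(\lambda+\ell).\tag{17}$$

Taking $\ell$ fixed but arbitrarily large gives (a), by Theorem 1(i).

Suppose that $\log\alpha_i\le C_0i2^i$ for all $i$. Take the largest $\ell$ with $C_0\ell2^\ell\le\log(1/\delta)$. Then $\alpha_\ell\le1/\delta$ and $2^\ell\asymp\lambda/\log\lambda$. The right side of (17) is at most $\lambda^c/\delta$, which proves (b).

*Necessity.* Suppose the posterior has a near-optimal rate at $f_\psi$. By Theorem 1(ii), $\Phi_\beta(\epsilon)\le\lambda^c/\delta$ for all small $\epsilon$. We may assume that $\alpha_i\to\infty$. Let $\ell$ be the number of levels with $\alpha_i\le\delta^{-2}$, and put $z=\lambda^{c+1}/\delta$ and $\nu_0=\log_2z\asymp\lambda$.

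By (6), $\Pi(K>z)\lesssim e^{-\vartheta z}$. A split beyond level $\ell$, with parameter $\alpha$, differs from $1/2$ by more than $1/(2\nu_0)$ with probability at most

$$C\sqrt\alpha\,e^{-(\alpha-1)/\nu_0^2}\le\exp(-\delta^{-3/2}).$$

On the other hand, $\Pi(N<\infty)\ge e^{-z/\lambda}$. So there exists a weight vector with $N<\infty$ and $K\le z$ in which no such deviation occurs. Its weights fall into at most $2^\ell$ blocks, and within a block their ratios are at most

$$\Big(\frac{1+1/\nu_0}{1-1/\nu_0}\Big)^{\nu_0}\le9.$$

For each $r\in[4\eta,1]$, apply Lemma 1(a) with $r/4$ in place of $\eta$. The weights not exceeding $\delta r$ have total mass at least $r/2$. As $K\le z$, one of them lies in $[\delta r/(2\lambda^{c+1}),\delta r]$. Letting $r$ run through the powers of $1/(20\lambda^{c+1})$, we obtain at least a multiple of $\lambda/\log\lambda$ weights whose ratios are at least $10$. They lie in different blocks, so

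$$2^\ell\gtrsim\lambda/\log\lambda.$$

For large $i$, choose $\epsilon$ such that $\delta^{-2}=\alpha_i/2$. Then $\ell<i$ and $\lambda\asymp\log\alpha_i$. Thus $\log\alpha_i/\log\log\alpha_i\lesssim2^i$, which implies $\log\alpha_i=O(i2^i)$. □

## 5. Conclusion

For the priors considered here, the polynomial Hellinger rates attained on $\mathcal F_\beta$ are determined by $\Phi$, up to logarithmic factors. Independent locations can supply all the flexibility that is needed. The weights only have to be spread over enough orders of magnitude, with enough prior probability. In dimension one and under (6), the criterion is also necessary within the original class of densities of [9].

The powers of $\log n$ have not been optimized. The lower bounds concern the worst case, and particular densities may be estimated faster. The equivalence in Theorem 1(ii) is proved for the Hellinger metric, and an $L_1$ lower bound is obtained only under the assumption of part (iii). Finally, Lemma 2 lets many locations nearly coincide, so it does not cover repulsive priors on the locations.

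## Appendix A

The following two results are standard. The first follows from Lemma 8.1 of [5]. The second is due to Le Cam and Birgé; see section 7 of [5].

**LEMMA 7.** *For every prior $\Pi$ on densities and every $\gamma>0$, with $F_0^n$-probability at least $1-1/(n\gamma^2)$,*

$$\int\prod_{i=1}^n\frac m{f_0}(X_i)\,d\Pi(m)\ge e^{-2n\gamma^2}\,\Pi(KL(f_0,\gamma)).$$

**LEMMA 8.** *There is a universal $c>0$ with the following property. For any probability measures $P_0,P_1$ there is a test $\phi$, based on $n$ observations, such that $P_0^n\phi$ and $P^n(1-\phi)$ are at most $\exp\{-cnh^2(P_0,P_1)\}$ for all $P$ with $h(P,P_1)\le h(P_0,P_1)/3$.*

## Appendix B: Proof of Lemma 3

As in [9, 11, 13], we correct the mixing density by an approximate inverse of the convolution.

Fix an integer $\ell>2\beta+1$. Taylor expansion of $\psi_\sigma*g$ produces $Q(\sigma\partial)g$, where $Q$ is a polynomial of degree less than $\ell$ with $Q(0)=1$. Choose a polynomial $P$ of degree less than $\ell$ such that $PQ-1$ has no terms of degree less than $\ell$. For smooth $g$, Taylor's formula gives

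$$\|\psi_\sigma*P(\sigma\partial)g-g\|\lesssim\sum_{\ell\le|k|<2\ell}\sigma^{|k|}\|\partial^kg\|,$$

in both the $L_1$-norm and the supremum norm.

Let $f_1$ be $\chi$ or $\psi$. There is a function $H$ such that $|\partial^kf_1|\le Hf_1$ for $|k|<\ell$ and $\int H^\ell f_1<\infty$. We can take a multiple of a power of $(1-|x|^2)^{-1}$ for $\chi$, and of $1+|x|$ for $\psi$. Hence

$$\big(f_1/2-P(\sigma\partial)f_1\big)_+\le(C\sigma H-1/2)_+f_1\le(2C\sigma H)^\ell f_1.$$

The function $g_1=\max\{P(\sigma\partial)f_1,f_1/2\}$ therefore satisfies $\|\psi_\sigma*g_1-f_1\|_1=O(\sigma^\ell)$.

Let $u_\sigma$ be given by (3), with the sum restricted to $2^j\le1/\sigma$. Then

$$\|u-u_\sigma\|_\infty\lesssim\sigma^\beta,\qquad\sigma^{|k|}\|\partial^ku_\sigma\|_\infty\lesssim\sigma^{\min(|k|,\beta)}.$$

So $g_2=P(\sigma\partial)u_\sigma$ is supported in $B_{1/2}$, tends uniformly to $u$, and satisfies $\|\psi_\sigma*g_2-u\|_\infty\lesssim\sigma^\beta$. Since $|u|\le f_1/4$, the function $g=g_1+g_2$ is nonnegative for small $\sigma$.

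The integral of $|\psi_\sigma*g_2|$ outside $B_{3/4}$ is $O(\sigma^\ell)$. Writing $f=f_1+u$, we obtain

$$\psi_\sigma*g=f+e_1+e_2,\qquad\|e_1\|_1\lesssim\sigma^{2\beta},\qquad|e_2|\lesssim\sigma^\beta1_{B_{3/4}}.$$

As $f$ is bounded away from zero on $B_{3/4}$,

$$\big|\sqrt{\psi_\sigma*g}-\sqrt f\big|\le|e_1|^{1/2}+C|e_2|.$$

The right side has $L_2$-norm $O(\sigma^\beta)$. Normalizing $g$ at most doubles the distance, which proves the smoothness condition. Boundedness and the tail condition are clear. □

## Appendix C: Discretization

Since $p$ is even, $|x|^p$ is a polynomial and $\psi$ extends to an entire function. For a real unit vector $e$ and complex $|z|\le1$, this polynomial differs at $x+ze$ and at $x$ by at most $C(1+|x|)^{p-1}$. Hence $|\psi(x+ze)|\le Ce^{-|x|^p/2}$. Cauchy's inequality and a shift of the contour of integration give

$$\|\partial_e^k\psi\|_\infty\le Ck!,\qquad\Big|\int e^{itx_1}\psi(x)\,dx\Big|\le Ce^{-|t|}.\tag{18}$$

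Part (a) of the next lemma is the moment matching argument of [6].

**LEMMA 9.** *Let $R\ge1$, $0<s\le1$ and $0<\gamma<1/2$, and put $\ell=\log(1/(s\gamma))$.*

*(a) Suppose that $C_ps^{-d}e^{-s^{-p}}\le\gamma/2$. For every $G$ there is a probability measure $G_1$ on $B_{2R}$, with $O((R\ell/s)^d)$ atoms, such that $|m_{G,s}-m_{G_1,s}|\le\gamma$ on $B_R$.*

*(b) The restrictions to $B_R$ of all $m_{G,\sigma}$ with $\sigma\ge s$ have a $\gamma$-net in the supremum norm whose cardinality has logarithm $O((R/s)^d\ell^{d+1})$.*

PROOF. (a) Move the mass of $G$ outside $B_{2R}$ to a point of norm $2R$. On $B_R$ this changes the mixture by at most $\gamma/2$. Partition $B_{2R}$ by $O((R/s)^d)$ cubes of diameter $s$. By Carathéodory's theorem, the measure on each cell can be replaced by one with at most $(k+1)^d+1$ atoms in the closure of the cell and the same moments up to degree $k$.

By (18), on each cube the function $\mu\mapsto\psi_s(x-\mu)$ is within $Cs^{-d}2^{-k}$ of its Taylor polynomial of degree $k$ about the centre. The replacement thus changes the mixture by at most $2Cs^{-d}2^{-k}$. Take $k$ to be a large multiple of $\ell$.

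(b) By (18), $|\partial_e^km_{G,\sigma}|\le Ck!s^{-d-k}$ for all $\sigma\ge s$. On each of the same cubes, $m_{G,\sigma}$ is therefore within $\gamma/2$ of a polynomial of degree $O(\ell)$. These polynomials lie in a ball of radius $O(s^{-d})$ in a normed space of dimension $O(\ell^d)$. That ball has a $\gamma/2$-net whose cardinality has logarithm $O(\ell^{d+1})$. Taking the product over the cubes proves (b). □
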